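\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kmax}{k_{\max}}
\allowdisplaybreaks

\begin{document}
\title[Large deviations of the maximum modularity]{Cram\'er-type large deviations of the maximum modularity in random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The significance of a partition found by maximizing modularity depends on the null distribution of the maximum. We study its upper tail in the configuration model with $n$ vertices and $m$ edges, for every degree sequence with $m/n\to\infty$ and maximum degree $o(\sqrt m)$. At levels $q\gg\sqrt{n/m}$ bounded away from $1$, the tail is $\exp\{-(1+o(1))mJ(q)\}$, where $J$ does not depend on the degrees. We compute $J$ for $q\le 6/7$. There it is attained by communities of equal volume, whose number rises from two to seven at five transition points. Just above $6/7$ equal communities are no longer optimal. For fixed $0<q<6/7$ other than the transition points we prove a Cram\'er-type formula, with an explicit prefactor and a first-order correction from each vertex. It shows exactly when the Bonferroni correction of the free-labeling tail is asymptotically sharp.
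\end{abstract}

\keywords{Modularity; Cram\'er-type large deviations; Configuration model; Community detection.}
\subjclass[2020]{05C80, 05C82, 60F10}
\maketitle

\section{Introduction}

Many networks in biology, technology and the social sciences split into groups that are linked more densely inside than outside. The usual way to find such communities is to maximize the modularity of Newman and Girvan \cite{NG}; see \cite{Fortunato} for a survey. Guimer\`a et al.\ \cite{GSA} observed that random graphs also have partitions of considerable modularity. One must therefore decide whether a reported value is larger than chance would produce.

Li and Qi \cite{LQ} proposed to compare a given partition with an independent random labeling of the vertices, called \emph{free labeling}. They proved that the resulting modularity is asymptotically normal under conditions on the degrees. Ehrhardt and Wolfe \cite{EW} obtained a related theorem for random graphs. Miao and Yin \cite{MY} studied the relative error of the normal approximation in the tail, which is what matters for small $p$-values. All these results concern a partition chosen without looking at the edges. For a partition found by optimization such a comparison is likely to give a false positive, as McDiarmid and Skerman \cite{MS25} point out. The appropriate null distribution is that of the \emph{maximum} modularity of a random graph.

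Rigorous work on this maximum has dealt with its typical value and with concentration around it; see \cite{MS18,MS20,LM} and the survey \cite{MS25}. For Erd\H{o}s--R\'enyi graphs with mean degree at least one and density bounded away from one, the typical value has order $\sqrt{n/m}$ \cite{MS20}. Radicchi et al.\ \cite{RLR} computed the law of the modularity of a fixed partition in the configuration model. They noted that the resulting significance test is biased, and suggested restricting the count to local maxima, but did not carry this out. Peixoto and Kirkley \cite{PK} estimated the number of pairs (graph, partition) of a given modularity, working with groups of equal size. We know of no earlier result that identifies even the exponential rate of the upper tail of the maximum. The model is as follows.

Let $k_1,\ldots,k_n$ be positive integers, depending on $n$, with sum $2m$ and maximum $\kmax$. Give $k_i$ half-edges to vertex $i$ and match the $2m$ half-edges uniformly at random. This is the configuration model, the null model built into the definition of modularity. The \emph{volume} of a set of vertices is the sum of their degrees. For a labeling $C=(c_1,\ldots,c_n)$ of the vertices, let $V_a$ be the volume of the part with label $a$. Let $S(C)$ be the number of edges, loops included, with both ends in the same part. The modularity of $C$ and the maximum modularity are
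\[
Q_n(C)=\frac{S(C)}{m}-\sum_a\Big(\frac{V_a}{2m}\Big)^2,\qquad Q_n^*=\max_C Q_n(C).
\]
The maximum is over all partitions, with any number of parts. Thus $\pp(Q_n^*\ge q)$ is the $p$-value of an observed maximum $q$. It is also a valid $p$-value for a partition of modularity $q$ found by any algorithm.

For sums of independent variables, Cram\'er \cite{Cramer} and Bahadur and Rao \cite{BR} found tail probabilities up to a factor $1+o(1)$. Our purpose is to obtain a result of this kind for $Q_n^*$, which is a maximum over exponentially many strongly dependent variables. We assume that $\kmax=o(\sqrt m)$, as in \cite{MY}, and that $m/n\to\infty$. For fixed $0<q<6/7$, apart from five values, we show that
\[
\pp(Q_n^*\ge q)=(1+o(1))\,\cA_n(q)\Big(\prod_{i=1}^n g(k_i)\Big)^{1+o(1)}.
\]
Here $\cA_n(q)$ is explicit, and $g(k)$ is the probability that a plurality vote among $k$ noisy voters is correct. At the logarithmic level we treat all $q\gg\sqrt{n/m}$ bounded away from $1$. We do not treat levels of order $\sqrt{n/m}$, or small mean degree.

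The proof has two parts. The first is a sharp lower bound for mutual information in terms of modularity. It starts from a reduction of the type used by Harremo\"es and Tops\o e \cite{HT} and by Achlioptas and Naor \cite{AN}, and it needs a short table of numerical inequalities. The second part is a first and second moment computation for locally optimal partitions, which carries out the suggestion of \cite{RLR}. Counting local optima to sharpen a first moment is familiar from random satisfiability \cite{KKKS}, and the plurality vote plays a similar role in exact recovery for block models \cite{AS,MNS}.

The results are stated in Section 2, the lemmas are proved in Section 3, and Section 4 completes the proofs. We write $M$ and $\kappa$ for large and small positive constants. They may change from line to line and do not depend on $n$ or on the degrees.

\section{Main results}

Our standing assumption is
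\begin{equation}\label{A}
m/n\to\infty\quad\text{and}\quad \kmax=o(\sqrt m).
\end{equation}
For $q>0$ and $0<s\le 1-q$ put
\[
\phi_q(s)=(q+s)\ln\frac{q+s}{s}+(1-q-s)\ln\frac{1-q-s}{1-s},
\]
and put $\phi_q(s)=\infty$ for $s>1-q$. Let $I_K(q)=\phi_q(1/K)$. By Lemma \ref{lem-table}, for $2\le K\le 6$ the equation $I_K=I_{K+1}$ has exactly one root $q_K$ in $(0,1-1/K]$. Numerically,
\[
q_2\approx0.247,\quad q_3\approx0.580,\quad q_4\approx0.722,\quad q_5\approx0.793,\quad q_6\approx0.833.
\]
Set $q_1=0$ and $q_7=6/7$. For $2\le K\le7$ and $q_{K-1}<q<q_K$ we use the symbols
\begin{gather*}
t=q+\frac1K,\qquad \lambda=\ln\frac{(K-1)t}{1-t},\qquad \omega=\frac{Kq}{K-1},\qquad \gamma=\lambda-\frac{K\omega}{1+\omega},\\
\rho=\frac{2e^{\lambda/2}+K-2}{e^\lambda+K-1}<1,\qquad v=\frac1{4Km}\sum_{i=1}^nk_i^2 .
\end{gather*}
Let $\ell=2$ if $K=2$ and all degrees are even, and $\ell=1$ otherwise. Write $\langle x\rangle\in[0,\ell)$ for the residue of $x$ modulo $\ell$. With $\chi^2$ a chi-square variable with $K-1$ degrees of freedom, define
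\begin{gather*}
\Theta_n=\frac{\ell\,(1+\omega)^{-(K-1)/2}}{1-e^{-\lambda\ell}}\;\ee\exp\Big\{-\gamma v\chi^2-\lambda\big\langle m(1-t)-v\chi^2\big\rangle\Big\},\\
\cA_n(q)=\frac{K^n}{K!}\cdot\frac{\Theta_n}{\sqrt{2\pi mt(1-t)}}\;e^{-mI_K(q)}.
\end{gather*}
We shall see that $\gamma>0$. Since $v\ge1/(2K)$, it follows that $\Theta_n\asymp v^{-(K-1)/2}$.

Finally, let $k$ independent voters each choose label $1$ with probability $t$, and each of the labels $2,\ldots,K$ with probability $(1-t)/(K-1)$. Let $g(k)$ be the probability that label $1$ receives the most votes, ties being broken uniformly at random. Put
\[
\varepsilon(k)=-\ln g(k),\qquad \cE_n=\sum_{i=1}^n\varepsilon(k_i).
\]

\begin{thm}\label{thm-main}
Assume \eqref{A}. Let $2\le K\le 7$, and let $q=q(n)$ converge to a point of $(q_{K-1},q_K)$. Then
\[
\ln\frac{\pp(Q_n^*\ge q)}{\cA_n(q)}=-(1+o(1))\,\cE_n+o(1).
\]
\end{thm}

\begin{rem}
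No lower bound on the minimum degree is required. The theorem also applies to bounded degrees, in the following sense. Fix $q\in(q_{K-1},q_K)$ and $\delta>0$. Then there is $M_0$ such that
\[
\Big|\ln\frac{\pp(Q_n^*\ge q)}{\cA_n(q)}+\cE_n\Big|\le\delta(1+\cE_n)
\]
whenever $m\ge M_0n$ and $\kmax\le\sqrt m/M_0$. Indeed, counterexamples with $M_0\to\infty$ would satisfy \eqref{A}. In particular, for $k$-regular graphs with $k$ fixed and large, all limit points of $n^{-1}\ln\pp(Q_n^*\ge q)$ lie within $\delta\varepsilon(k)$ of
\[
\ln K-\frac k2I_K(q)-\varepsilon(k).
\]
Here $\varepsilon(k)=\rho^{k+o(k)}$ is exponentially small in the degree.
\end{rem}

The first corollary relates the maximum to free labeling.

\begin{cor}\label{cor-bonf}
Under the conditions of Theorem \ref{thm-main}, let $Q_n$ be the modularity of a uniformly random labeling with $K$ labels, independent of the random graph. Then $\cA_n(q)\sim\frac{K^n}{K!}\pp(Q_n\ge q)$, where the probability is over both the graph and the labels. Consequently
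\[
\pp(Q_n^*\ge q)\sim\frac{K^n}{K!}\,\pp(Q_n\ge q)\quad\text{if and only if}\quad \cE_n\to0.
\]
For $k$-regular graphs and fixed $\delta>0$, the ratio of the two sides tends to $1$ if $k\ge(1+\delta)\ln n/\ln(1/\rho)$, and to $0$ if $k\le(1-\delta)\ln n/\ln(1/\rho)$.
\end{cor}

\begin{cor}\label{cor-structure}
Under the conditions of Theorem \ref{thm-main}, and conditionally on $Q_n^*\ge q$, the following holds with probability tending to one. Every optimal partition has $K$ parts of volume $(2+o(1))m/K$. Each of them spans $(t+o(1))m/K$ edges, and any two are joined by $(1-t+o(1))m/\binom K2$ edges. If $\cE_n$ is bounded, there are no other parts.
\end{cor}

\begin{cor}\label{cor-simple}
Under the conditions of Theorem \ref{thm-main}, let $\pp_{\rm s}$ be the uniform distribution on simple graphs with degrees $k_1,\ldots,k_n$. Then
\[
\ln\frac{\pp_{\rm s}(Q_n^*\ge q)}{\cA_n(q)}=-(1+o(1))\,\cE_n+O(\kmax^2).
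\]
\end{cor}

Next we give the exponential rate on a wider range. Let $P$ be a symmetric nonnegative matrix of any finite size whose entries sum to one. Write $p=(p_a)$ for its row sums and $p_{(2)}=\sum_ap_a^2$, and put
\[
Q(P)=\sum_aP_{aa}-p_{(2)},\qquad \cI(P)=\sum_{a,b}P_{ab}\ln\frac{P_{ab}}{p_ap_b}.
\]
For $0\le q<1$ define $J(q)=\inf\{\cI(P):Q(P)\ge q\}$.

\begin{thm}\label{thm-ldp}
Assume \eqref{A}. If $q\sqrt{m/n}\to\infty$ and $\limsup q<1$, then
\[
\ln\pp(Q_n^*\ge q)\sim-mJ(q).
\]
In particular, $\ln\pp(2\sqrt m\,Q_n^*\ge x)\sim-x^2/2$ for $\sqrt n\ll x\ll\sqrt m$.
\end{thm}

\begin{thm}\label{thm-rate}
The function $J$ is continuous on $[0,1)$. For $2\le K\le 7$ and $q_{K-1}<q\le q_K$,
\[
J(q)=I_K(q)=\min_{L\ge2}I_L(q).
\]
There is $\delta>0$ such that $J(q)<\min_{L\ge2}I_L(q)$ for $6/7<q<6/7+\delta$.
\end{thm}

\section{Some important lemmas}

We begin with the variational problem. For $\mu\ge0$ write $\theta=e^\mu-1$, and for a probability vector $p$ put
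\[
\Lambda_p(\mu)=\sum_ap_a\ln(1+\theta p_a)-\mu p_{(2)}.
\]
If $P$ has row sums $p$, then the numbers $\widetilde P_{ab}=p_ap_be^{\mu\delta_{a,b}}/(1+\theta p_a)$ sum to one, and
\begin{equation}\label{identity}
\cI(P)=\mu Q(P)-\Lambda_p(\mu)+\mathrm{KL}(P\,\|\,\widetilde P),
\end{equation}
where $\mathrm{KL}\ge0$ is relative entropy. For $\frac1{j+1}\le s\le\frac1j$ there is a unique probability vector
\[
p^s=(\bar\beta,\ldots,\bar\beta,\beta),\qquad 0\le\beta\le\bar\beta=(1-\beta)/j,
\]
whose sum of squares is $s$. Put $\Lambda(s,\mu)=\Lambda_{p^s}(\mu)$ and
\[
F_s(q)=\sup_{\mu\ge0}\{\mu q-\Lambda(s,\mu)\}.
\]

\begin{lem}\label{lem-family}
\begin{enumerate}[{\rm(i)}]
\item If $p_{(2)}=s$, then $\Lambda_p(\mu)\le\Lambda(s,\mu)$. If moreover $P$ has row sums $p$ and $Q(P)\ge q>0$, then $\cI(P)\ge F_s(q)\ge\phi_q(s)$. Also $F_{1/K}=I_K$.
\item The function $s\mapsto\Lambda(s,\mu)$ is convex on each interval $[\frac1{j+1},\frac1j]$.
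\item Let $j\ge2$ and $\frac1{j+1}\le s'<s\le\frac1j$, with $s'=\frac1{j+1}$ or $s=\frac1j$. On $[0,1-s]$ the function $F_s-F_{s'}$ starts at $0$, decreases strictly, and then increases strictly; either stretch may be empty. Beyond $1-s$ we have $F_s=\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\theta>0$ and $f(x)=x\ln(1+\theta x)$. Then $f''(x)=\theta(1+\theta x)^{-1}+\theta(1+\theta x)^{-2}$, so $f'''$ is negative and increasing.

(i) Maximize $\sum f(p_a)$ over probability vectors of a given length with $p_{(2)}=s$, and delete the zero entries of a maximizer. If the remaining entries are equal, the vector is $p^s$. Otherwise Lagrange's rule shows that they solve an equation $f'(x)=\tau_0+\tau_1x$. Since $f'$ is strictly concave, they take two values $\beta<\bar\beta$, and $f''(\beta)>\tau_1$. If two entries were equal to $\beta$, moving them in opposite directions would be tangent to both constraints and would violate the second-order condition. So the maximizer is $p^s$.

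Now \eqref{identity} gives $\cI(P)\ge F_s(q)$. By Jensen's inequality, $\Lambda(s,\mu)\le\ln(1+\theta s)-\mu s$, with equality if $s=1/K$. The Legendre transform of the right side is $\phi_q(s)$.

(ii) Along the family $d\beta=-j\,d\bar\beta$ and $ds=2j(\bar\beta-\beta)\,d\bar\beta$. Hence
\[
\partial_s\Lambda(s,\mu)+\mu=\frac12\int_0^1f''\big(\beta+x(\bar\beta-\beta)\big)\,dx.
\]
The derivative of this integral with respect to $\bar\beta$ is
\[
\int_0^1f'''\big(\beta+x(\bar\beta-\beta)\big)\big[(2x-1)-(j-1)(1-x)\big]\,dx.
\]
It is nonnegative because $f'''$ is increasing and negative.

(iii) The derivative $\Lambda_p'(\mu)=\theta\sum_ap_a^2(1-p_a)/(1+\theta p_a)$ increases strictly from $0$ to $1-p_{(2)}$. Let $\bar s$ be $\frac1{j+1}$ or $\frac1j$, and let $z=\theta\bar s/(1+\theta\bar s)\in(0,1)$. Then $\Lambda_p'(\mu)-\partial_\mu\Lambda(\bar s,\mu)$ has the sign of
\[
\sum_a\frac{p_a^2(1-p_a)}{1-z+zp_a/\bar s}-\bar s(1-\bar s).
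\]
If $\bar s=\frac1{j+1}$ and $p=p^s$, this is a convex function of $z$ whose value at $z=1$ is $\bar s(\bar s-s)<0$. If $\bar s=\frac1j$ and $p=p^{s'}$, it is strictly increasing in $z$, since all $p_a<\bar s$. In both cases $\partial_\mu\Lambda(s,\mu)-\partial_\mu\Lambda(s',\mu)$ is first positive and then negative. As $F_s'$ is the inverse function of $\partial_\mu\Lambda(s,\cdot)$, the difference $F_s'-F_{s'}'$ is first negative and then positive.
\end{proof}

\begin{lem}\label{lem-table}
The roots $q_2<\cdots<q_6<6/7$ exist and are unique. Let $2\le K\le7$ and $q_{K-1}<q\le q_K$. Then $F_s(q)\ge I_K(q)$ for all $s\in(0,1]$. If $q<q_K$, then equality holds only for $s=1/K$, and $\gamma>0$. Finally, $I_L(6/7)\ge I_8(6/7)>\ln7$ for $L\ge8$.
\end{lem}

\begin{proof}
We use the following table.
\[
\begin{array}{c|cc|cc|c|cc}
j&q^-&q^+&\theta^-&\theta^+&\beta&\delta^-&\delta^+\\ \hline
2&0.24&0.25&1.6&2&1/5&0.0016&0.0018\\
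3&0.57&0.58&12&21&1/10&0.0109&0.0123\\
4&0.72&0.73&45&146&1/25&0.0145&0.0163\\
5&0.79&0.795&100&800&1/40&0.0065&0.0136\\
6&0.833&0.8332&240&37500&1/70&0.0013&0.0016
\end{array}
\]
In row $j$ let $s_j=(1-\beta)^2/j+\beta^2$ and $\mu^\pm=\ln(1+\theta^\pm)$. Substitution in the definitions gives
\begin{gather}
I_j(q^-)<I_{j+1}(q^-),\qquad I_j(q^+)>I_{j+1}(q^+),\label{num1}\\
\Lambda\big(\tfrac1{j+1},\mu^-\big)-\Lambda(s_j,\mu^-)>\delta^-,\qquad \Lambda\big(\tfrac1j,\mu^+\big)-\Lambda(s_j,\mu^+)>\delta^+.\label{num2}
\end{gather}
By Lemma \ref{lem-family}(iii) and \eqref{num1}, $I_j-I_{j+1}$ has a single positive root $q_j\in(q^-,q^+)$, where it passes from negative to positive. So on $(q_{K-1},q_K)$ the function $I_K$ is strictly the smallest of $I_2,\ldots,I_7$. For the claims on $F_s$ it remains to show that
\begin{equation}\label{strict}
F_s(q)>\min_{2\le L\le7}I_L(q)\quad\text{for }0<q\le\tfrac67\text{ and }s\notin\{\tfrac12,\ldots,\tfrac17\}.
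\end{equation}

\emph{Case $\frac1{j+1}<s<\frac1j$ with $2\le j\le6$.} The supremum defining $F_{1/L}(q)$ is attained at $\theta_L(q)=Lq/(1-q-1/L)$, which increases with $q$. In each row $\theta^-\le\theta_{j+1}(q^-)$ and $\theta^+\ge\theta_j(q^+)$.

Suppose that $s\ge s_j$. Then \eqref{num2} and convexity give $\Lambda(s,\mu^+)<\Lambda(1/j,\mu^+)$. Hence $F_s(x)>I_j(x)$ at the point $x>q_j$ where $\theta_j(x)=\theta^+$. By Lemma \ref{lem-family}(iii), $F_s(q_j)>I_j(q_j)$. If $s\le s_j$, the same argument with $\mu^-$ gives $F_s(x)>I_{j+1}(x)$ at some $0<x<q_j$, and so at $q_j$. In both cases
\[
F_s(q_j)>I_j(q_j)=I_{j+1}(q_j).
\]
By Lemma \ref{lem-family}(iii) again, $F_s>I_j$ on $(0,q_j]$, and $F_s>I_{j+1}$ to the right of $q_j$ as long as $F_s$ is finite.

\emph{Case $\frac18\le s<\frac17$.} By Lemma \ref{lem-family}(iii) it suffices to prove $F_s(6/7)>I_7(6/7)=\ln7$. Put $x=\frac17-s=(2\beta-8\beta^2)/7$. By Jensen's inequality, $\sum p_a\ln\frac{1+\theta p_a}{e^\mu p_a}\le\ln(1+7e^{-\mu})$ for $p=p^s$. Therefore
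\[
\tfrac67\mu-\Lambda(s,\mu)-\ln7\ge\beta\ln\frac1{7\beta}-(1-\beta)\ln(1-\beta)-\mu x-\ln(1+7e^{-\mu}).
\]
For $0<\beta\le1/25$ take $e^\mu=7/x$. Since $x\le2\beta/7$, the right side is at least
\[
\beta\ln\frac1{7\beta}+\beta(1-\beta)-\frac{2\beta}7\ln\frac{49e}{2\beta}\ge\beta\Big(\frac57\ln\frac1\beta-2.19\Big)>0.
\]
For $1/25\le\beta\le1/8$ take $e^\mu=400$. The left side is concave in $s$, and the right side exceeds $0.015$ at $\beta=1/25$ and $0.009$ at $\beta=1/8$.

\emph{Cases $s<\frac18$ and $s>\frac12$.} The function $\phi_q$ is convex. By the previous case $\phi_q(1/8)>\phi_q(1/7)$, so $F_s(q)\ge\phi_q(s)\ge I_8(q)>I_7(q)$ for $s<1/8$. This also gives the last claim of the lemma. For $s>1/2$ we may assume $q<1/2$. Then $\phi_q'(1/2)=\ln\frac{1+2q}{1-2q}-4q>0$, so $F_s(q)>I_2(q)$. This proves \eqref{strict}.

Finally, $\lambda=\ln(1+(K-1)\omega)-\ln(1-\omega)$. For $K\le3$ the inequality $\ln(1+x)\ge2x/(2+x)$ gives $\lambda>\frac{(K-1)\omega}{1+\omega}+\omega$. For $K\ge4$, row $K-1$ of the table gives $\lambda\ge\mu^->K/2$. In both cases $\gamma>0$.
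\end{proof}

In the rest of this section, except in Lemma \ref{lem-types}, we assume the conditions of Theorem \ref{thm-main} and take $n$ large. We write $q_\infty=\lim q$, $I=I_K(q)$, $\cA=\cA_n(q)$ and $\cE=\cE_n$. Let $P^*$ be the $K\times K$ matrix with diagonal entries $t/K$ and other entries $\frac{1-t}{K(K-1)}$. Then $Q(P^*)=q$ and $\cI(P^*)=I$. The norm $\|\cdot\|$ is the sum of the absolute values of the entries, matrices being padded with zeros when necessary. The Euclidean norm is $|\cdot|$.

\begin{lem}\label{lem-stab}
\begin{enumerate}[{\rm(i)}]
\item For each $\alpha>0$ there is $\delta>0$ with the following property. If $P$ has any size, $Q(P)\ge q-\delta$ and $\cI(P)\le I+\delta$, then $\|P-P^*\|\le\alpha$ after reordering the labels.
\item For $K\times K$ matrices $P$ within a small fixed distance of $P^*$,
\[
\cI(P)\ge I+\lambda(Q(P)-q)+\kappa\|P-P^*\|^2.
\]
\end{enumerate}
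\end{lem}

\begin{proof}
(i) It suffices to treat $q=q_\infty$. Take a sequence of matrices with $\liminf Q(P)\ge q$ and $\limsup\cI(P)\le I$, along which $p_{(2)}\to s$. If $s=0$, then \eqref{identity} gives $I\ge\mu q$ for all $\mu$, which is false. So $s>0$. As $\Lambda$ is continuous in $s$, we get $F_s(q)\le I$, and Lemma \ref{lem-table} gives $s=1/K$. Now take $\mu=\lambda$ in \eqref{identity}:
\begin{align*}
\cI(P)={}&\big[\lambda Q(P)+\lambda p_{(2)}-\ln(1+\theta p_{(2)})\big]\\
&+\Big[\ln(1+\theta p_{(2)})-\sum_ap_a\ln(1+\theta p_a)\Big]+\mathrm{KL}(P\,\|\,\widetilde P).
\end{align*}
The first term has lower limit at least $I$. The other two are nonnegative, so they tend to zero. By strict concavity the second is at least $\kappa\sum p_a(p_a-p_{(2)})^2$. Thus all but $o(1)$ of the mass of $p$ lies on $K$ entries, each $1/K+o(1)$. After reordering, $\widetilde P\to P^*$, and Pinsker's inequality gives $P\to P^*$.

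(ii) Since $\ln P^*_{ab}-\lambda\delta_{a,b}$ is constant, $P^*$ is a critical point of $\cI-\lambda Q$. Let $B\ne0$ be a symmetric matrix with total sum zero and row sums $z$. The second derivative in direction $B$ is
\[
\sum_{a,b}B_{ab}^2/P^*_{ab}-2K|z|^2+2\lambda|z|^2.
\]
This is positive if $z=0$. Otherwise note that $\sum B_{ab}(z_a+z_b)=2|z|^2$ and $\sum P^*_{ab}(z_a+z_b)^2=2(1+\omega)|z|^2/K$. By the Cauchy--Schwarz inequality the first term is at least $2K|z|^2/(1+\omega)$. So the second derivative is at least $2\gamma|z|^2>0$.
\end{proof}

For a labeling $C$, let $2mP^C_{ab}$ be the number of half-edges with label $a$ whose partner has label $b$. Then $P^C$ has row sums $V_a/2m$, and $Q_n(C)=Q(P^C)$. The next lemma is the method of types applied to the formula of \cite[(8)]{RLR}.

\begin{lem}\label{lem-types}
For any degree sequence, let $C$ use at most $L$ labels and let $P$ be a possible value of $P^C$. Then
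\[
(2m+1)^{-L^2}\le e^{m\cI(P)}\,\pp(P^C=P)\le(2m+1)^L.
\]
If $P$ is $L\times L$ with entries bounded away from zero, the middle term is $O(m^{-L(L-1)/4})$. Also, the expected number of $C\in\{1,\ldots,L\}^n$ with $\cI(P^C)\ge x$ is at most $L^n(2m+1)^{2L^2}e^{-mx}$.
\end{lem}

\begin{proof}
List the edges in random order with random orientations. Their $2m$ labels form a uniformly random word with letter counts $V=(V_a)$. This is the law of $2m$ independent letters with any common distribution of full support, conditioned on their counts. Take this distribution to be $p$, and change the law of the $m$ pairs from $p\otimes p$ to $P$. We get $\pp(P^C=P)=e^{-m\cI(P)}\pi_1/\pi_2$. Here $\pi_1$ is the probability that $m$ independent pairs with law $P$ have symmetrized empirical matrix $P$, and $\pi_2$ is the probability that $2m$ independent letters with law $p$ have counts $V$.

Both are multinomial probabilities at the mode. So each is at least the reciprocal of the number of possible outcomes, and Stirling's formula gives the second claim. Summing over $P$ and $C$ gives the third.
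\end{proof}

We now fix the scales. Consider $k$ voters as in Section 2. By Cram\'er's theorem, label $2$ beats label $1$ with probability $\rho^{k+o(k)}$. By Chernoff's bound with parameter $\lambda/2$, label $1$ fails to lead label $2$ by at least three votes with probability at most $M\rho^k$. Exchanging two labels shows that $g(k)\ge1/K$. Hence $\varepsilon(k)=\rho^{k+o(k)}$. With $\rho_\infty=\lim\rho$, choose constants $\rho_\infty<r_0<r<\rho_\infty^{4/5}$. Then
\begin{equation}\label{eps}
\kappa r^{5k/4}\le\varepsilon(k)\le\min\{Mr_0^k,\ \ln K\}\qquad(k\ge1).
\end{equation}
Put $R=\sum_ir^{k_i}+\ln m$, so that $\cE\le MR$. By H\"older's inequality and \eqref{eps},
\[
R^{5/4}m^{-1/4}\le M(n/m)^{1/4}\cE+o(1)=o(1+\cE).
\]
Letting $\eta^2m/R$ tend to infinity slowly enough, we can thus choose $\eta=\eta(n)$ with
\begin{equation}\label{scales}
\zeta:=\eta^{5/2}m=o(1+\cE),\qquad R\ll\Delta:=\eta\sqrt{mR}\ll\eta^2m.
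\end{equation}
Note that $\eta\to0$, $\sqrt\eta R\le\zeta$ and $\zeta=o(R)$. Call vertex $i$ \emph{light} if $k_i\le\eta^{-1/2}$. Then
\begin{equation}\label{heavy}
r_0^{k_i}\le\sqrt\eta\,r^{k_i}\quad\text{if $i$ is not light}.
\end{equation}
From now on $C$ and $C'$ range over $\{1,\ldots,K\}^n$, and $\alpha>0$ is a sufficiently small constant. With $u=(1/K,\ldots,1/K)$, put
\begin{gather*}
d(C)=\|P^C-P^*\|,\qquad \xi(C)=\frac{V-2mu}{2\sqrt m},\\
y(C)=m(Q_n(C)-q)=S(C)-tm-|\xi(C)|^2.
\end{gather*}

\begin{lem}\label{lem-first}
Let $\nu(x)=\sum_C\pp(d(C)\le\eta,\ y(C)\ge x)$. Then:
\begin{enumerate}[{\rm(i)}]
\item $\sum_C\ee\big[e^{\lambda y(C)+\kappa m\,d(C)^2};\ d(C)\le\alpha\big]\le m^M\cA$;
\item $\nu(x)\le M\cA e^{-\lambda x}$ for all real $x$;
\item $\nu(x_n)\sim K!\,\cA$ whenever $x_n\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemmas \ref{lem-stab}(ii) and \ref{lem-types}, if $\|P-P^*\|\le\alpha$ then
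\[
\pp(P^C=P)\le Mm^{-K(K-1)/4}\exp\big\{-mI-\lambda m(Q(P)-q)-\kappa m\|P-P^*\|^2\big\}.
\]
Since $\cA\ge m^{-M}K^ne^{-mI}$, this gives (i). For fixed $C$ and a fixed value $l$ of $S(C)$, the matrices $mP$ lie in a translate of a fixed lattice of rank $K(K-1)/2-1$. Also $m\|P-P^*\|^2\ge|\xi|^2$. Summing over this lattice, and writing $y=l-tm-|\xi|^2$, we get
\begin{equation}\label{local-up}
\pp(d(C)\le\eta,\ S(C)=l)\le Mm^{-1/2}e^{-mI-\lambda y-\kappa|\xi|^2}.
\end{equation}

Next let $\xi$ and $y$ be bounded. Let $\pp_u$ and $\pp_*$ refer to $m$ independent pairs of labels with laws $u\otimes u$ and $P^*$. As in the proof of Lemma \ref{lem-types},
\[
\pp(d(C)\le\eta,\ S(C)=l)=e^{-mI-\lambda(l-tm)}\,\frac{\pp_*(\text{counts }V,\ S=l,\ d\le\eta)}{\pp_u(\text{counts }V)}.
\]
By Hoeffding's inequality, $\pp_*(d>\eta)\le Me^{-\kappa\eta^2m}$, which decays faster than any power of $m$. Under $\pp_*$ the vector $\xi$ has covariance $\frac{1+\omega}{2K}$ times the identity on the hyperplane $u^\perp$. The count $S$ has mean $tm$ and variance $mt(1-t)$, and by symmetry it is uncorrelated with $\xi$. Under $\pp_u$ the covariance of $\xi$ is $\frac1{2K}$ times the identity.

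For $K\ge3$ the lattice of $(V,S)$ imposes no condition on the integer $S$, and we put $\ell_0=1$. For $K=2$ it imposes $S\equiv m-V_1\pmod2$, and we put $\ell_0=2$. By the lattice local limit theorem \cite[Section 22]{BhR}, each point probability above is asymptotic to the Gaussian density times the covolume of the lattice. For admissible $l$ this gives
\begin{equation}\label{local}
\pp(d(C)\le\eta,\ S(C)=l)\sim\frac{\ell_0(1+\omega)^{-(K-1)/2}}{\sqrt{2\pi mt(1-t)}}\,e^{-mI-\lambda y-\gamma|\xi|^2}.
\end{equation}

It remains to average over a uniformly random $C$. Now $\xi$ is a sum of independent centered vectors of length at most $\kmax/\sqrt m=o(1)$, with total covariance $v$ times the identity on $u^\perp$. So its characteristic function is $\exp\{-(1+o(1))v|z|^2/2\}$, uniformly for bounded $z\in u^\perp$. Let $Z$ be standard Gaussian on $u^\perp$. By Fourier inversion,
\begin{equation}\label{stone}
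\ee\varphi(x+\xi)=\ee\varphi(x+\sqrt vZ)+o(v^{-(K-1)/2})
\end{equation}
uniformly in $x$, for each continuous integrable $\varphi$ whose Fourier transform has compact support. In particular, $\xi$ lies in any given unit ball with probability at most $Mv^{-(K-1)/2}$. With \eqref{local-up} this proves (ii). It also shows that large values of $|\xi|$ or $y$ contribute an arbitrarily small multiple of $\cA$ to $\nu(x_n)$.

By the usual approximation from above and below (cf.\ \cite{Stone}), \eqref{stone} extends to Riemann integrable $\varphi$ of compact support. If $K=2$ and some degree is odd, changing the label of that vertex changes the parity of $V_1$ and moves $\xi$ by $o(1)$. So each parity carries asymptotically half of the expectation in \eqref{stone}. If $K=2$ and all degrees are even, then $S\equiv m\pmod 2$.

In all cases we may therefore replace $\ell_0$ by $\ell$ in \eqref{local} and sum over $y\ge x_n$ with $y\equiv m(1-t)-|\xi|^2\pmod\ell$. This geometric sum of $e^{-\lambda y}$ equals
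\[
(1-e^{-\lambda\ell})^{-1}\exp\big\{-\lambda x_n-\lambda\langle m(1-t)-|\xi|^2-x_n\rangle\big\}.
\]
Pass to a subsequence along which $\ell$ is constant and $m(1-t)$ converges modulo $2$. Then this function of $\xi$ converges locally uniformly outside a locally finite union of spheres, to a limit that does not depend on $(x_n)$. Now \eqref{stone} gives (iii).
\end{proof}

To break ties, give each vertex an independent uniformly random ranking of the $K$ labels, independent of the graph. Under a labeling $C$, the \emph{votes} of vertex $i$ are the labels of the partners of its $k_i$ half-edges. The vertex is \emph{stable} if $c_i$ wins this vote, ties being decided by its ranking.

\begin{lem}\label{lem-vote}
Fix $C$. Condition on a value of $P^C$ with $d(C)\le\eta$, and on the presence of at most $\eta m$ given pairs of the matching. Let $U$ be a set of light vertices that do not meet these pairs. Then all vertices of $U$ are stable with conditional probability
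\[
\exp\Big\{-\big(1+O(\sqrt\eta)\big)\sum_{i\in U}\varepsilon(k_i)\Big\}.
\]
\end{lem}

\begin{proof}
On each unexposed half-edge with label $a$, write the label of its partner. This gives $K$ words with prescribed letter counts. All choices of the words arise from equally many matchings, so the words are independent and uniform. We may therefore consider a single label $a$. Put $T_b=KP^*_{ab}$.

Let $W$ consist of all but $O(\eta m)$ of the half-edges with label $a$. Let $U'$ be a set of vertices all of whose half-edges lie in $W$. Write $G(x)$ for the probability that all of $U'$ is stable when $W$ carries a uniformly random word with letter counts $x$. For a fixed $M_1\ge1$, let $\mathcal X$ be the set of count vectors with $|x_b-T_b|W||\le M_1\eta m$ for all $b$. We claim that
\begin{equation}\label{ratio}
G(x')/G(x)=1+O(\eta)
\end{equation}
if $x,x'\in\mathcal X$ differ by changing one letter $b$ into $b'$.

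First give $W$ independent letters with law $T$. Each $x\in\mathcal X$ then occurs with probability at least $e^{-M\eta^2m}$. Call a vertex of $U'$ \emph{weak} unless $a$ leads every other label by at least three of its votes. Vertex $i$ is weak with probability at most $Mr_0^{k_i}$. So the total volume $Y$ of the weak vertices satisfies $\ee(r/r_0)^Y\le e^{MR}$. Hence $Y>\eta m$ with probability at most $e^{-\kappa\eta m}$, even conditionally on any $x\in\mathcal X$.

In a uniform word with counts $x$, change a uniformly chosen letter $b$ into $b'$. The result is uniform with counts $x'$. Stability is preserved unless the changed letter belongs to a weak vertex. Thus
\begin{equation}\label{step}
G(x')\ge(1-M\eta)G(x)-e^{-\kappa\eta m}.
\end{equation}
With independent letters, all of $U'$ is stable with probability at least $e^{-\cE}\ge e^{-MR}$. The counts leave $\mathcal X$ with probability at most $Me^{-\kappa\eta^2m}$, which is much smaller. So $G\ge e^{-MR}/2$ at some point of $\mathcal X$. Any two points of $\mathcal X$ are joined inside $\mathcal X$ by $O(\eta m)$ changes of one letter. Iterating \eqref{step} gives $G\ge e^{-M\eta^2m}$ on all of $\mathcal X$. The last term of \eqref{step} is then at most $\eta G(x)$, and \eqref{ratio} follows by symmetry.

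Now order the vertices of $U$ with label $a$. Let $i$ be one of them and $U'$ the set of its predecessors. Let $W$ be the set of unexposed half-edges with label $a$ other than those of $i$. A given sequence $b_1,\ldots,b_{k_i}$ of votes at $i$ has probability $e^{O(\eta k_i)}\prod_lT_{b_l}$. By \eqref{ratio}, conditioning on the stability of $U'$ changes this by another factor $e^{O(\eta k_i)}$. Since $\eta k_i\le\sqrt\eta$, the conditional probability that $i$ is unstable is $(1+O(\sqrt\eta))(1-g(k_i))$. As $g\ge1/K$, multiplying over $i$ proves the lemma.
\end{proof}

Let $D$ be a set of vertices of volume $w$. Write $e(D)$ for the number of edges inside $D$, and $\partial D$ for the set of half-edges of $D$ matched outside $D$. Let $\overline D$ consist of $D$ and its neighbors. Under $C$, let $c(h)$ be the label of a half-edge $h$ and $b(h)$ that of its partner. Define
\[
\Gamma(C,D)=\sum_{h\in\partial D}\Big(\frac1K-\delta_{b(h),c(h)}\Big)+2e(D)+3\alpha w\ \le\ 2w.
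\]
If $D$ is the set where $C'$ differs from $C$, we call $w$ the \emph{distance} between them, and define
\[
\Gamma(C,C')=\sum_{h\in\partial D}\big(\delta_{b(h),c'(h)}-\delta_{b(h),c(h)}\big)+2e(D)+3\alpha w.
\]
These quantities bound the gain from changing $C$ on $D$. Suppose that $d(C)\le\alpha$ and $w\le\alpha m$. Let $\Pi$ be obtained from $C$ by removing $D$ from its parts and dividing $D$ into new parts in any way. This lowers $\sum V_a^2/4m$ by at most $(1/K+\alpha)w$, and $w=|\partial D|+2e(D)$. Hence
\begin{equation}\label{gain1}
m(Q_n(\Pi)-q)\le y(C)+\Gamma(C,D).
\end{equation}
For two labelings we have $\|P^{C'}-P^C\|\le2w/m$ and $|\xi(C')-\xi(C)|\le w/\sqrt m$. Therefore
\begin{gather}
\big||\xi(C')|^2-|\xi(C)|^2\big|\le w\,(2d(C)+w/m),\label{tax}\\
\max\{S(C')-S(C),\ y(C')-y(C)\}\le\Gamma(C,C').\label{gain2}
\end{gather}
Finally, let $\cS(C,D)$ be the event that every light vertex outside $\overline D$ is stable under $C$. By Lemma \ref{lem-vote}, \eqref{eps} and \eqref{heavy},
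\begin{equation}\label{allstable}
\pp\big(\cS(C,\emptyset)\mid P^C\big)=e^{-\cE+O(\zeta)}\quad\text{when }d(C)\le\eta.
\end{equation}

\begin{lem}\label{lem-change}
Let $X=\mu\,\Gamma(C,D)$ with $|\mu-\lambda|\le\alpha$, or let $X=\frac\lambda2\Gamma(C,C')$.
\begin{enumerate}[{\rm(i)}]
\item If $d(C)\le\alpha$ and $w\le\alpha m$, then $\ee[e^X\mid P^C]\le r_0^w$.
\item If $d(C)\le\eta$ and $w\le\eta^2m$, then
\[
\ee\big[e^X\eta^{-e(D)};\ \cS(C,D)\bigm| P^C\big]\le K^{|D|}r_0^w\,e^{-\cE+M\zeta}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
In this proof the implied constants do not depend on $\alpha$. Given $P^C$, expose the partners of the half-edges of $D$ one at a time. At each step, a half-edge with label $a$ receives a partner with label $b$ with probability $KP^*_{ab}+O(\alpha)$. The partner is uniform among the available half-edges with that label.

With probability $O(w/m)$ the partner lies in $D$. The step then uses two half-edges of $D$ and contributes a bounded factor to $e^X$. Otherwise it uses one half-edge and contributes the factor of one term of the sum over $\partial D$. Under the law $KP^*_{ab}$, this factor has mean $\rho$ for $X=\frac\lambda2\Gamma(C,C')$. For $X=\lambda\Gamma(C,D)$ it has mean
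\[
\frac{Ke^{\lambda/K}}{e^\lambda+K-1}\le\rho,
\]
by the inequality of arithmetic and geometric means. Let $\bar\rho=\rho+M\alpha$. The product of the factors, divided by $\bar\rho$ to the number of half-edges used, is then a supermartingale. So $\ee[e^X\mid P^C]\le(e^{M\alpha}\bar\rho)^w\le r_0^w$ for small $\alpha$.

For (ii), apply Lemma \ref{lem-vote} after the exposure. With \eqref{eps} and \eqref{heavy}, it bounds the conditional probability of $\cS(C,D)$ by
\[
e^{-\cE+M\zeta}K^{|D|}\prod_{i\in\overline D\setminus D}e^{\varepsilon(k_i)}.
\]
Insert a factor $e^{\varepsilon(k_i)}$ in each step whose partner belongs to a vertex $i\notin D$. Insert a factor $\eta^{-1}$ in each step whose partner lies in $D$. This raises the mean of a step by at most $M\sum_ik_i\varepsilon(k_i)/m+Mw/(\eta m)=o(1)$. So the same supermartingale argument applies.
\end{proof}

Call a quantity \emph{negligible} if it is $O(\cA e^{-\kappa\Delta})$. By \eqref{scales} it is then $o(\cA e^{-MR})$ for every fixed $M$, and in particular $o(\cA e^{-\cE-M\zeta})$.

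\begin{lem}\label{lem-bad}
The probability that there exists an object of type {\rm(B1)} is negligible, and so are the expected numbers of objects of types {\rm(B2)--(B5)}:
\begin{enumerate}[{\rm(B1)}]
\item a partition $\Pi$ with $Q_n(\Pi)\ge q$ and $\|P^\Pi-P^*\|>\alpha/10$ for every ordering of its parts;
\item a pair $(C,D)$ with $d(C)\le\alpha$, $\Delta<w\le\alpha m$ and $y(C)+\Gamma(C,D)\ge0$;
\item a labeling $C$ with $\eta/2<d(C)\le\alpha$ and $y(C)\ge-2\Delta$;
\item a pair $(C,C')$ at a distance in $(\eta^2m/2,\alpha m]$, with $d(C)\le\alpha$ and $y(C)\ge-2\Delta$, such that $S(C')\ge S(C)$ or $y(C')\ge0$;
\item a pair $(C,C')$ with $d(C),d(C')\le\eta$, whose distance exceeds $\alpha m$ under every permutation of the labels of $C$.
\end{enumerate}
\end{lem}

\begin{proof}
(B1) Take $\delta$ from Lemma \ref{lem-stab}(i) for the distance $\alpha/10$, and fix $L>\max\{2/\delta,4K\}$. Merge the parts of $\Pi$ with $p_a<1/L$ into groups of mass less than $2/L$, all but one of mass at least $1/L$. At most $L+1$ parts remain, and the modularity drops by at most $2/L$. If the new matrix were within $\alpha/10$ of $P^*$, its $K$ main parts would be parts of $\Pi$, and $P^\Pi$ would be equally close to $P^*$. So the new matrix has $\cI>I+\delta$. Now use Lemma \ref{lem-types} and $n+\Delta=o(m)$.

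(B3) This follows from Lemma \ref{lem-first}(i), because $\Delta=o(\eta^2m)$.

(B2) and (B4) For $x>0$,
\[
\sum_{D:\,w>x}K^{|D|}r_0^w\le(r_0/r)^x\prod_i(1+Kr^{k_i})\le e^{KR-\kappa x}.
\]
By Lemma \ref{lem-change}(i), a pair is of type (B2) with conditional probability at most $e^{\lambda y(C)}r_0^w$, given $P^C$. For a pair of type (B4), \eqref{gain2} gives $\Gamma(C,C')\ge-(y(C)+2\Delta)$. Its conditional probability is therefore at most $e^{\lambda(y(C)+2\Delta)}r_0^w$. By Lemma \ref{lem-first}(i) the two expected numbers are at most $m^M\cA e^{KR-\kappa\Delta}$ and $m^M\cA e^{KR+2\lambda\Delta-\kappa\eta^2m}$.

(B5) Regard $(C,C')$ as one labeling with $K^2$ labels. Let $\widehat P$, with row sums $\hat p$, be a limit of matrices of such pairs as $n\to\infty$. Both projections of $\widehat P$ equal $P^*$, taken at $q_\infty$. By the log-sum inequality, $\cI(\widehat P)\ge\cI(P^*)$. Equality would force
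\[
\widehat P_{(a,a'),(b,b')}=\hat p_{aa'}\hat p_{bb'}K^2P^*_{ab}=\hat p_{aa'}\hat p_{bb'}K^2P^*_{a'b'}.
\]
Then for $(a,a')$ and $(b,b')$ in the support of $\hat p$ we would have $a=b$ if and only if $a'=b'$. The support would be the graph of a permutation, contrary to the condition on the distance. By compactness, all pairs of type (B5) have $\cI\ge I+\kappa$ for large $n$, and Lemma \ref{lem-types} applies.
\end{proof}

\section{Proofs of main results}

\begin{proof}[\bf Proof of Theorem \ref{thm-main}]
\emph{Upper bound.} We first recall that in an optimal partition every vertex meets an edge inside its own part (cf.\ \cite{MS25}). If a vertex meets no such edge and is not alone in its part, splitting it off increases the modularity. If it is alone in part $a$, then $\sum_{b\ne a}(P_{ab}-p_ap_b)=p_a^2>0$, so merging it with some other part increases the modularity.

Suppose that $Q_n^*\ge q$ and that there is no object of types (B1)--(B4). Let $\Pi$ be an optimal partition. By (B1) it has $K$ main parts, and the union $D$ of the others has volume $w\le\alpha m/5$. By the preceding paragraph, $e(D)\ge|D|/2$. Let $C^0$ be obtained by adding $D$ to the first part. Then $d(C^0)\le\alpha$, and \eqref{gain1} gives $y(C^0)+\Gamma(C^0,D)\ge0$. By (B2) we have $w\le\Delta$, so $y(C^0)\ge-2\Delta$. By (B3) we have $d(C^0)\le\eta/2$.

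Starting from $C^0$, repeat the following step while it is possible: choose an unstable light vertex outside $\overline D$, and give it the label that wins its vote. Each step either increases $S$, or preserves $S$ and improves the rank of the label of that vertex. So the process stops, at a labeling $C$ for which $\cS(C,D)$ holds. Labels on $\overline D$ are never changed, so $\Gamma(C,D)=\Gamma(C^0,D)$.

A step changes the distance from $C^0$ by at most $\kmax=o(m)$. By (B4) this distance never enters $(\eta^2m/2,\alpha m]$, so it stays at most $\eta^2m/2$. Hence $d(C)\le\eta$, and \eqref{tax} gives $y(C)\ge y(C^0)-\eta^3m$. We have found a pair $(C,D)$ satisfying
\begin{equation}\label{witness}
\begin{gathered}
d(C)\le\eta,\qquad w\le\eta^2m,\qquad e(D)\ge|D|/2,\\
y(C)+\Gamma(C,D)\ge-\zeta,\qquad \cS(C,D).
\end{gathered}
\end{equation}
The $K!$ labelings obtained from $C^0$ by permuting the labels are at mutual distances of order $m$. Starting from each of them gives $K!$ different pairs with the same $D$.

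By \eqref{allstable}, the expected number of pairs \eqref{witness} with $D=\emptyset$ is at most $\nu(-\zeta)e^{-\cE+M\zeta}$. For $D\ne\emptyset$ apply Lemma \ref{lem-change}(ii), with $\mu=\lambda+\alpha$ if $y(C)+\zeta<0$ and $\mu=\lambda-\alpha$ otherwise. Given $P^C$, the probability of \eqref{witness} is at most
\[
e^{\lambda(y(C)+\zeta)-\alpha|y(C)+\zeta|}\,(K\sqrt\eta)^{|D|}r_0^w\,e^{-\cE+M\zeta}.
\]
Split the values of $y(C)+\zeta$ into unit intervals and use Lemma \ref{lem-first}(ii). The expected sum of the first factor over all $C$ with $d(C)\le\eta$ is then at most $M\cA e^{\lambda\zeta}$. Moreover,
\[
\sum_{D\ne\emptyset}(K\sqrt\eta)^{|D|}r_0^w\le e^{K\sqrt\eta R}-1\le e^{K\zeta}-1.
\]
Together with Lemma \ref{lem-bad}, this gives
\begin{equation}\label{upper}
K!\,\pp(Q_n^*\ge q)\le e^{-\cE+M\zeta}\Big(\nu(-\zeta)+M\cA(e^{K\zeta}-1)+o(\cA)\Big).
\end{equation}
Passing to subsequences, we may assume that $\cE$ is bounded or tends to infinity. In the first case $\zeta\to0$, and we use Lemma \ref{lem-first}(iii). In the second case we use Lemma \ref{lem-first}(ii). In both cases
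\[
\pp(Q_n^*\ge q)\le\cA\,e^{-\cE+o(1+\cE)}.
\]

\emph{Lower bound.} Call $C$ \emph{good} if $d(C)\le\eta$, $y(C)\ge0$ and all light vertices are stable. Let $N$ be the number of good labelings, so that $N\ge1$ implies $Q_n^*\ge q$. By Lemma \ref{lem-first}(iii) and \eqref{allstable},
\begin{equation}\label{EN}
\ee N=K!\,\cA\,e^{-\cE+O(\zeta)+o(1)}.
\end{equation}
Let $N_1$ be the number of ordered pairs of good labelings at distance at most $\eta^2m$, equal pairs included. Let $N_2$ be the number of ordered pairs of good labelings whose distance exceeds $\eta^2m/2$ under every permutation of the labels. Since $d$ and $y$ are invariant under such permutations, (B4) and (B5) show that $\ee N_2$ is negligible.

If every good labeling is the first member of a pair counted by $N_2$, then $N\le N_2$. Otherwise the good labelings fall into $K!$ classes of diameter at most $\eta^2m$, and so $N^2\le K!N_1$. Thus
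\begin{equation}\label{classes}
N\le N_2+\mathbf 1_{\{N\ge1\}}\sqrt{K!\,N_1}.
\end{equation}

Consider a pair $C\ne C'$ counted by $N_1$, and let $D$ be the set where they differ. A vertex of $D$ that meets no edge inside $D$ has the same votes under $C$ and $C'$, so it cannot be stable under both. Hence $e(D)\ge|D_0|/2$, where $D_0$ is the set of light vertices of $D$. Also $\cS(C,D)$ holds, and $\Gamma(C,C')\ge-y(C)$ by \eqref{gain2}. By Lemma \ref{lem-change}(ii) and \eqref{heavy}, all this has conditional probability at most
\[
e^{\lambda y(C)/2}\,\eta^{|D_0|/2}K^{|D|}r_0^w\,e^{-\cE+M\zeta}\le e^{\lambda y(C)/2}\,(K\sqrt\eta)^{|D|}r^w\,e^{-\cE+M\zeta},
\]
given $P^C$. For given $C$ and $D$ there are at most $K^{|D|}$ choices of $C'$. By Lemma \ref{lem-first}(ii), the expected sum of $e^{\lambda y(C)/2}$ over all $C$ with $d(C)\le\eta$ and $y(C)\ge0$ is at most $M\cA$. Therefore
\[
\ee N_1\le\ee N+M\cA\,e^{-\cE+M\zeta}(e^{K^2\zeta}-1)\le e^{O(\zeta)}\,\ee N.
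\]
By \eqref{EN}, \eqref{classes} and the Cauchy--Schwarz inequality,
\[
\pp(Q_n^*\ge q)\ge\pp(N\ge1)\ge\frac{(\ee N-\ee N_2)^2}{K!\,\ee N_1}\ge\cA\,e^{-\cE-M\zeta-o(1)}.
\]
Since $\zeta=o(1+\cE)$, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor-bonf}]
We have $K^n\pp(Q_n\ge q)=\sum_C\pp(y(C)\ge0)$. The contribution of $d(C)>\alpha$ is negligible by Lemmas \ref{lem-stab}(i) and \ref{lem-types}. That of $\eta<d(C)\le\alpha$ is negligible by (B3). What remains is $\nu(0)\sim K!\cA$. The criterion now follows from Theorem \ref{thm-main}. For $k$-regular graphs, $\cE_n=n\rho^{k+o(k)}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor-structure}]
By Theorem \ref{thm-main}, an event of negligible probability has conditional probability $o(1)$. In the proof of the upper bound we saw that, outside such an event, every optimal partition has $w\le\Delta=o(m)$ and $d(C^0)\le\eta/2$. This gives the stated volumes and edge counts. If $\cE$ is bounded, then $\zeta\to0$. The expected number of pairs \eqref{witness} with $D\ne\emptyset$ is then $o(\cA)$, while $\pp(Q_n^*\ge q)\asymp\cA$.
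\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor-simple}]
We use the following consequence of McKay's enumeration formulas \cite{McKay84,McKay85}. A configuration model, ordinary or bipartite, with $m'\to\infty$ edges and degrees at most $k=o(\sqrt{m'})$ is simple with probability at least $e^{-Mk^2}$.

Replace $R$ by $R+\kmax^2$. Since $\kmax^2=o(m)$, we can choose $\eta$ as in \eqref{scales}, but now with $\zeta=o(\cE+\kmax^2)$. We still have $\eta\to0$ and $\zeta=o(R)$, so the lemmas, the bounds \eqref{upper}--\eqref{classes} and the bound on $\ee N_1$ remain valid. The law $\pp_{\rm s}$ is that of the configuration model conditioned to be simple. So the upper bound follows from \eqref{upper}.

For the lower bound, fix $C$ and condition on the rankings and on the label of the partner of every half-edge. This determines whether $C$ is good. If it is, the graph is a union of independent configuration models, one inside each part and a bipartite one between each two parts. Each has $\Theta(m)$ edges, and the graph is simple when they all are. Hence $\ee[N;\text{simple}]\ge e^{-M\kmax^2}\ee N$, which is still much larger than $\ee N_2$. Multiply \eqref{classes} by the indicator that the graph is simple, and apply the Cauchy--Schwarz inequality as before.
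\end{proof}

We prove Theorem \ref{thm-rate} next, since it is used for Theorem \ref{thm-ldp}.

\begin{proof}[\bf Proof of Theorem \ref{thm-rate}]
The function $J$ is finite and nondecreasing. Given $P$ and $0<x<1$, let $P'$ be block diagonal with blocks $(1-x)P$ and $(x)$. Then
\[
Q(P')\ge(1-x)(Q(P)+x),\qquad \cI(P')=(1-x)\cI(P)+H(x),
\]
where $H$ is the binary entropy. Hence $J(q+x(1-q-x))\le J(q)+H(x)$, and $J$ is uniformly continuous on compact subsets of $[0,1)$.

For $q_{K-1}<q\le q_K$, Lemmas \ref{lem-family}(i) and \ref{lem-table} give $J(q)\ge I_K(q)=\min_LI_L(q)$. The matrix $P^*$ gives equality. For $q>6/7$ we have $I_L(q)=\infty$ if $L\le7$, and $I_L(q)\ge I_8(6/7)$ if $L\ge8$. Since $I_8(6/7)>\ln7=J(6/7)$, the last claim follows from continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-ldp}]
We may assume that $q\to q_\infty\in[0,1)$. By Lemma \ref{lem-family}(i) and Pinsker's inequality, $J(q)\ge2q^2$. By Theorem \ref{thm-rate}, $J(q)=I_2(q)\sim2q^2$ as $q\to0$. Condition \eqref{A} implies $m=o(n^2)$, so $n+\ln m=o(mJ(q))$.

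For the upper bound we use an observation of Dinh and Thai \cite{DT}. Assign the parts of an optimal partition independently and uniformly to $L$ labels. The resulting labeling has expected modularity $(1-1/L)Q_n^*$. So by Lemma \ref{lem-types},
\[
\pp(Q_n^*\ge q)\le L^n(2m+1)^{2L^2}\exp\big\{-mJ\big((1-1/L)q\big)\big\}.
\]
Let $n\to\infty$ and then $L\to\infty$, using the continuity of $J$ and its behavior at zero.

For the lower bound fix $\delta>0$. If $q_\infty>0$, continuity gives a matrix $P$ with $Q(P)>q_\infty$ and $\cI(P)<J(q_\infty)+\delta$. Deleting zero rows and mixing $P$ slightly with $p\otimes p$, we may assume that its entries are positive. If $q_\infty=0$, let $P$ be the $2\times2$ matrix with equal row sums and $Q(P)=(1+\delta)q$.

Filling the parts one after another, choose a labeling $C$ with $V_a=2mp_a+O(\kmax)$. Round the off-diagonal entries of $2mP$, and adjust those in the first row and column by at most one so that the diagonal counts forced by $V$ are even. This gives a possible value $P'$ of $P^C$ with $\|P'-P\|=O(\kmax/m)=o(q)$. So $Q(P')\ge q$ for large $n$, and $\cI(P')\sim\cI(P)$. In the case $q_\infty=0$ the last relation holds because the gradient of $\cI$ between $P$ and $P'$ is $O(q)$. By Lemma \ref{lem-types},
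\[
\ln\pp(Q_n^*\ge q)\ge-m\cI(P')-O(\ln m).
\]
Letting $n\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\end{document}
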